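# Sharp Residual Rates and Step-Size Thresholds for Halpern-Type Hybrid Projection Methods with Regular Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the CQ method of Martinez-Yanes and Xu, and Shehu's shrinking version of it, in a real Hilbert space of dimension at least two. The starting point is nonzero and within a prescribed distance of the solution set. The anchor weights are regular, for example $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. For one nonexpansive mapping, we prove that the worst residual from step $N$ onward has exact order $\alpha_N^{1/6}$. For two mappings in dimension at least three, Shehu's scheme has no uniform rate. As an application, we determine how far a convergent sequence of step sizes may exceed $2\gamma$ for a $\gamma$-inverse-strongly monotone operator on the whole space. The admissible excess has order $\alpha_n^{2/3}$ for the shrinking method and $\alpha_n^{1/3}$ for the CQ method.

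## 1. Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. We consider a mapping $T:K\to K$ that is *nonexpansive*, so that $\|Tx-Ty\|\le\|x-y\|$ on $K$, and whose fixed point set $F(T)$ is nonempty. The *residual* at $x$ is $\|x-Tx\|$.

Starting from $x_1=x_0\in K$, Halpern's iteration [2] is
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)Tx_n.\tag{1.1}$$
For $\alpha_n=1/(n+1)$, its residual is $O(1/n)$ [3, 4]. Hybrid methods [5–7] obtain strong convergence differently, by projecting $x_0$ onto outer approximations of $F(T)$. The following scheme combines the two ideas. Put $x_1=x_0$, $C_1=K$, and
$$\begin{gathered}
w_n=(1-\theta_n)x_n+\theta_nTx_n,\qquad y_n=\alpha_nx_0+(1-\alpha_n)w_n,\\
E_n=\{z\in H:\|y_n-z\|^2\le\|x_n-z\|^2+\alpha_n(\|x_0\|^2+2\langle x_n-x_0,z\rangle)\},\\
Q_n=\{z\in H:\langle x_0-x_n,z-x_n\rangle\le0\},\qquad x_{n+1}=P_{C_{n+1}}x_0.
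\end{gathered}\tag{1.2}$$
Here $P$ denotes the metric projection, $\theta_n>0$, and one of two rules is used:
$$\text{(CQ)}\quad C_{n+1}=K\cap E_n\cap Q_n,\qquad\qquad\text{(S)}\quad C_{n+1}=C_n\cap E_n.$$

**Theorem 1.1** (Martinez-Yanes and Xu [8] for (CQ); Shehu [1, Corollary 3.2] for (S)). *If $\theta_n=1$, $\alpha_n\in(0,1)$ and $\alpha_n\to0$, then $x_n\to P_{F(T)}x_0$ in norm.*

Shehu's main result [1, Theorem 3.1] treats a countable family $\{T_i\}$ together with two equilibrium problems and a variational inequality. For a family alone, with equal weights, his scheme is
$$C_{n+1}=C_n\cap\bigcap_iE_{n,i},\qquad x_{n+1}=P_{C_{n+1}}x_0,\tag{1.3}$$
where $E_{n,i}$ is $E_n$ with $T=T_i$ and $\theta_n=1$. For the variational inequality of a $\gamma$-inverse-strongly monotone operator, he keeps the step sizes in a compact subinterval of $(0,2\gamma)$.

These theorems give no rates. The closest quantitative results that we know concern Haugazeau's method, which has no Halpern term. Bauschke and Combettes [9] showed that its steps are square summable. Pang [10] obtained rates for convex inequality systems under a linear error bound, together with examples of slow convergence. For (1.2) with $\theta_n=1$ and $\alpha_n=1/(n+1)$, square summability shows that *some* iterate among the first $n$ has residual $O(n^{-1/2})$. It gives no uniform rate for the current iterate.

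We ask which rate can be added to these theorems, and how far the restriction on the step sizes can be relaxed. From now on, **$\{\alpha_n\}\subset(0,1)$ is nonincreasing and tends to zero**. Put
$$\omega_n=\alpha_{\lfloor n/2\rfloor}+1/n,\qquad n\ge2.$$
We call the weights *regular* if $\omega_n\le L\alpha_n$ for some constant $L$. The weights $(n+1)^{-a}$ with $0<a\le1$ are regular. For regular weights and $x_0\ne0$, we prove the following.

1. For one mapping and $\dim H\ge2$, both methods of Theorem 1.1 have worst-case residual of exact order $\alpha_n^{1/6}$. Thus the weights that give $O(1/n)$ in (1.1) give only $n^{-1/6}$ in (1.2).
2. For two mappings and $\dim H\ge3$, scheme (1.3) has no uniform rate.
3. For one operator on $K=H$, with $\dim H\ge2$, convergent step sizes may exceed $2\gamma$ by order $\alpha_n^{2/3}$ under (S) and by order $\alpha_n^{1/3}$ under (CQ). Neither order can be improved.

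The three exponents have one cause. The Halpern term relaxes the half-space $E_n$, so the iteration can wait for a long time at a point with small residual. When it moves again, the residual can rise to the order of its cube root, but no higher.

Two of our techniques have earlier sources. Averaging past iterates is familiar from ergodic methods [11] and accuracy certificates [12]. Prescribing a mapping along an orbit and then extending it is the method of Genel and Lindenstrauss [13].

## 2. Preliminaries

We use two classical results.

**Lemma 2.1** (Kirszbraun–Valentine [15]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.2** (Lagrange multipliers; see [16, Section 8.3]). *Let $g_0,\dots,g_m$ be affine, and let $g_1,\dots,g_m$ all be negative at some point of $K$. Suppose that $g_0\le0$ at every point of $K$ where $g_1,\dots,g_m\le0$. Then $g_0\le\sum_{i=1}^m\mu_ig_i$ on $K$ for some $\mu_i\ge0$.*

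For the upper bounds, we assume $x_0\notin F(T)$, since otherwise the sequence is constant. Write
$$p=P_{F(T)}x_0,\quad R=\|p-x_0\|,\quad M=\|x_0\|+R,\quad R_n=\|x_n-x_0\|,\quad v_n=Tx_n-x_n,$$
and introduce the affine functions
$$\begin{aligned}
q_n(z)&=2\langle x_0-x_n,z-x_n\rangle=R_n^2-\|z-x_0\|^2+\|z-x_n\|^2,\\
\psi_n(z)&=\|Tx_n-z\|^2-\|x_n-z\|^2=\|v_n\|^2-2\langle z-x_n,v_n\rangle.
\end{aligned}\tag{2.1}$$
Nonexpansiveness gives $\psi_n(p)\le0$. Under either rule $x_{n+1}\in Q_n$, and hence
$$\|x_{n+1}-x_n\|^2\le R_{n+1}^2-R_n^2.\tag{2.2}$$

**Lemma 2.3.** *Put*
$$\varepsilon_n=\alpha_n\|w_n-x_0\|^2+\frac{\alpha_n}{1-\alpha_n}\|x_n\|^2,\qquad \delta_n=\frac{\varepsilon_n}{\theta_n}-(\theta_n-1)\|v_n\|^2.$$
*Then*
$$E_n=\{z:\|w_n-z\|^2\le\|x_n-z\|^2+\varepsilon_n\}=\{z:\psi_n(z)\le\delta_n\}.$$
*In particular, $x_{n+1}=x_n$ if and only if $\theta_n^2\|v_n\|^2\le\varepsilon_n$.*

*Proof.* Substitute the identities
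$$\begin{gathered}
\|y_n-z\|^2=\alpha_n\|x_0-z\|^2+(1-\alpha_n)\|w_n-z\|^2-\alpha_n(1-\alpha_n)\|w_n-x_0\|^2,\\
\|x_0\|^2+2\langle x_n-x_0,z\rangle=\|x_0-z\|^2-\|x_n-z\|^2+\|x_n\|^2
\end{gathered}$$
into (1.2), and use $w_n=x_n+\theta_nv_n$. Finally, $x_{n+1}=x_n$ exactly when $x_n\in E_n$. □

We call $x_n$ *certified* if there are $\mu_1,\dots,\mu_{n-1}\ge0$ such that
$$q_n(z)\le\sum_{l<n}\mu_l\psi_l(z),\qquad\forall z\in K.\tag{2.3}$$
If $x_n\ne x_0$, then $\sum_l\mu_l>0$, because $q_n(x_0)>0$.

**Lemma 2.4.** *The following hold under either rule.*

(1) *If $\delta_l>0$ for all $l<n$, then $x_n$ is defined and certified.*

(2) *If $x_n$ is certified, then $R_n\le R$, $\|v_n\|\le2R$ and $\varepsilon_n>0$. If also $\theta_n\le2$ and $R\le\rho\|x_0\|$ with $\rho\ge1$, then*
$$\varepsilon_n\ge\alpha_n\|x_0\|^2/(81\rho^2).$$

*Proof.* (1) We show that $q_n\le\sum_l\mu_l(\psi_l-\delta_l)$ on $K$. Under (S), this follows from Lemma 2.2, since $q_n\le0$ on $C_n$ and $\psi_l(p)<\delta_l$.

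Under (CQ), use induction. If $x_{n-1}=x_0$, the constraint $Q_{n-1}$ is void. Otherwise the induction hypothesis gives $q_{n-1}(p)<0$. In both cases $p\in C_n$, and Lemma 2.2 bounds $q_n$ by a nonnegative combination of $q_{n-1}$ and $\psi_{n-1}-\delta_{n-1}$.

(2) By (2.3), $q_n(p)\le0$, that is, $R_n^2+\|x_n-p\|^2\le R^2$. This gives the first two bounds. Adding $q_n(p)\le0$ and $\theta_n\psi_n(p)\le0$ yields
$$\theta_n\|v_n\|^2\le2\langle p-x_n,w_n-x_0\rangle\le2R\|w_n-x_0\|.$$
Thus $\varepsilon_n=0$ would imply $v_n=0$ and $x_0=x_n\in F(T)$.

For the last assertion, put $\zeta=\sqrt{\varepsilon_n/\alpha_n}/\|x_0\|$. From $\|x_0\|\le\|w_n-x_0\|+\|x_n\|+\theta_n\|v_n\|$ we get $1\le2\zeta+2\sqrt{\rho\zeta}$. Hence $\zeta\ge1/(9\rho)$. □

**Lemma 2.5.** *Let $x_n\ne x_0$ satisfy (2.3), and put $\lambda=\sum_l\mu_l$. Let $j\le n$, $r=\|v_j\|$ and $\Lambda\ge\max\{1,\lambda\}$. Then*
$$\sum_{l<n}\mu_l(R_n^2-R_l^2)\le R_n^2,\tag{2.4}$$
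$$R_n^2-R_j^2+(\|x_n-x_j\|-\Lambda r)^2\le\Lambda^2r^2+6rR_n\sqrt\Lambda,\tag{2.5}$$
$$\|v_n\|\le r+8(R_n^2r)^{1/3}.\tag{2.6}$$

*Proof.* The points $X=\lambda^{-1}\sum_l\mu_lx_l$ and $Y=\lambda^{-1}\sum_l\mu_lTx_l$ belong to $K$. For $y,z\in K$, nonexpansiveness gives
$$\psi_l(z)\le\|Tx_l-z\|^2-\|Tx_l-Ty\|^2+\|x_l-y\|^2-\|x_l-z\|^2.$$
The right side is affine in the pair $(x_l,Tx_l)$. Averaging, we obtain
$$q_n(z)/\lambda\le\|Y-z\|^2-\|Y-Ty\|^2+\|X-y\|^2-\|X-z\|^2.\tag{2.7}$$

The choice $y=X$, $z=Y$ gives $q_n(Y)\le-\lambda\|X-Y\|^2$. Since $\|X-x_0\|\le R_n$, it follows that
$$\|X-x_n\|^2\le q_n(X)\le2R_n\|X-Y\|-\lambda\|X-Y\|^2\le R_n^2/\lambda.$$
This proves (2.4), because $\lambda q_n(X)=\sum_l\mu_lq_n(x_l)$ and $q_n(x_l)\ge R_n^2-R_l^2$. It also gives $\|X-Y\|\le2R_n/\lambda$, so
$$\|Y-x_n\|\le R_n(\lambda^{-1/2}+2\lambda^{-1}).\tag{2.8}$$

Taking $y=z=x_j$ in (2.7) gives
$$R_n^2-R_j^2+\|x_n-x_j\|^2\le2\lambda r\|Y-x_j\|\le2\Lambda r\|x_n-x_j\|+6rR_n\sqrt\Lambda,$$
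which is (2.5).

To prove (2.6), put $m=(R_n^2r)^{1/3}$ and note that $\|v_n\|\le r+2\|x_n-x_j\|$. If $r=0$, then $x_n=x_j$ by (2.5). If $r\ge R_n$, then $\|x_n-x_j\|\le2m$. Otherwise let $\Lambda_0=(R_n/r)^{2/3}>1$.

If $\lambda\le\Lambda_0$, then (2.5) gives $\|x_n-x_j\|\le(1+\sqrt7)m\le4m$. If $\lambda>\Lambda_0$, then (2.7) with $y=z=x_n$, followed by (2.8), gives $\|v_n\|\le2\|Y-x_n\|\le6m$. □

## 3. Main Results

**Theorem 3.1.** *Let $T:K\to K$ be nonexpansive with $F(T)\ne\emptyset$, and let $0<h\le\theta_n\le1$. Under either rule, $\{x_n\}$ converges strongly to $P_{F(T)}x_0$, and*
$$\|x_n-Tx_n\|\le\frac{21M}{h}\,\omega_n^{1/6},\qquad n\ge2.\tag{3.1}$$
*If $0<h\le1$ and only $h\le\theta_n\le2$ is assumed, then (3.1) holds whenever $x_1,\dots,x_n$ are certified. In that case convergence holds if all iterates are defined and certified.*

*Proof.* For $\theta_n\le1$, Lemma 2.4 shows inductively that every iterate is certified and every $\delta_n$ is positive. It therefore suffices to treat the second case.

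We claim that
$$\|v_j\|\le6M\sqrt{\omega_n}/h\quad\text{for some }j\text{ with }\lfloor n/2\rfloor\le j<n.\tag{3.2}$$
If $\omega_n>1/2$, both (3.1) and (3.2) follow from $\|v_l\|\le2R$. Suppose that $\omega_n\le1/2$. By (2.2), some $j$ in the stated range has $\|x_{j+1}-x_j\|^2\le2R^2/n$. Since $\|w_j-x_0\|\le5R$ and $\|x_j\|\le M$, we have $\varepsilon_j\le27\alpha_jM^2$. Now $x_{j+1}\in E_j$ gives
$$h\|v_j\|\le2\|x_{j+1}-x_j\|+\sqrt{\varepsilon_j}\le M\bigl(\sqrt{8/n}+\sqrt{27\alpha_j}\bigr)\le6M\sqrt{\omega_n}.$$
This proves (3.2). Inequality (2.6), which is trivial when $x_n=x_0$, then yields (3.1).

By demiclosedness of $I-T$, every weak cluster point lies in $F(T)$. It is within distance $R$ of $x_0$, so it equals $p$. Weak convergence and $R_n\le R$ imply strong convergence. □

The exponent in (3.1) is attained already in the plane.

**Theorem 3.2.** *Let $K=H$, $\dim H\ge2$, $x_0\ne0$ and $\theta_n\to\theta\in(0,\infty)$, and fix either rule. There is $c>0$, depending only on $\theta$, with the following property. For every sufficiently large $N$, there are a nonexpansive $T:H\to H$ and an index $n>N$ such that $x_1,\dots,x_n$ are defined and*
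$$F(T)=\{p\},\qquad\|p-x_0\|\le\|x_0\|,\qquad\|x_n-Tx_n\|\ge c\,\alpha_N^{1/6}\|x_0\|.$$

*Proof.* By scaling, assume $\|x_0\|=1$. Put $d=\min\{\theta,1\}/5$. All constants in $O(\cdot)$ depend only on $\theta$, and $\beta>0$ is a sufficiently small constant depending only on $\theta$. Define $\sigma,t>0$ by
$$t^2=\beta\sigma,\qquad\alpha_N=9\theta^2\sigma^4/t^2.\tag{3.3}$$
Thus $t$ and $\sigma$ are constant multiples of $\alpha_N^{1/6}$ and $\alpha_N^{1/3}$, respectively. For large $N$ we have $\sigma/t\le\beta$, and hence $t\le\beta^2$.

We work in a plane through $x_0$ and the origin of $H$. Choose orthonormal coordinates in which $x_0$ is $(0,0)$ and the origin of $H$ is
$$f=(\sqrt{1-4t^2},\,2t).$$
Write $|z|$ for the distance from $z$ to $x_0$.

At each new iterate $z$ we prescribe a displacement $v(z)=Tz-z$ in this plane. The iterates then remain in the plane, and by (2.2) they never return to a point they have left. By Lemma 2.3, $E_n$ is given by
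$$2\langle z-x_n,v_n\rangle\ge\theta_n\|v_n\|^2-\varepsilon_n/\theta_n.\tag{3.4}$$

*Step 1: motion along a ray.* At iterates $sf$ with $s<1/2$, set $v=\sigma f$. The iterates advance along this ray. They eventually reach $s\ge1/2$, because $\varepsilon_n\to0$.

At the time $n_0$ of the first move, $\alpha_{n_0}\le\varepsilon_{n_0}<\theta_{n_0}^2\sigma^2$. Hence $n_0\to\infty$ with $N$. For large $N$ and all $n\ge n_0$, we therefore have
$$\theta_n=\theta+O(\beta),\qquad\alpha_n\le(1+O(\beta))\theta^2\sigma^2.$$
Moreover,
$$\varepsilon_n=(\tfrac12+O(\beta))\alpha_n\quad\text{whenever }x_n=f/2+O(t)\text{ and }v_n=O(t).\tag{3.5}$$
By (3.4), every move has length at most $\theta\sigma$, and moves near $f/2$ have length at least $(\theta/4-O(\beta))\sigma\ge d\sigma$.

Let $y$ be the first iterate with $|y|\ge1/2$. Its predecessors have the form $y-s\sigma f$ with $s\ge d$. We call them *ray points*.

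*Step 2: a turn.* Set $v(y)=((1-\beta)\sigma,0)$. By (3.4) and (3.5), the new half-space is $\{z:z^{(1)}\ge y^{(1)}+d'\sigma\}$, where superscripts denote coordinates and $d\le d'\le\theta$. Its point nearest to $x_0$ is $u=(y^{(1)}+d'\sigma,0)$. Since $t^2=\beta\sigma$,
$$\langle u,f\rangle=(1-4t^2)|y|+d'\sigma\sqrt{1-4t^2}\ge|y|.$$
Thus $u$ satisfies the other constraints of either rule, and it is the next iterate.

From now on we write
$$[a,b]=u+(\sigma a,tb),\qquad\{U,V\}=(\sigma U,\sigma^2V/t)$$
for points and displacements, respectively. For $v=\{U,V\}$ and a difference $\Delta z$ of two points,
$$\langle v,\Delta z\rangle=\sigma^2(U\Delta a+V\Delta b),\qquad\|v\|^2=\sigma^2\bigl(U^2+(\sigma/t)^2V^2\bigr).$$
We have $y=[-d',1+O(\beta)]$. Both $v(y)$ and $\sigma f$ have the form $\{1+O(\beta),O(\beta)\}$.

*Step 3: waiting and sliding.* Starting at $u=[0,0]$, and as long as the iterate $[a,b]$ has $b\le1+d^2/4$, set
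$$v=\{U,V\},\qquad U=(1-d)b,\qquad V=2-b.$$
We call these iterates *sliding points*. For $0\le b\le1+d^2/4$ we have $U\le1-d/2$, $V\ge0.99$ and $\|v\|\le\sigma$.

Since $\|v(u)\|=2\sigma^2/t$, Lemma 2.3 and (3.5) show that the iteration leaves $u$ only when
$$\alpha_n<(8+O(\beta))\theta^2\sigma^4/t^2<\alpha_N.$$
All further moves therefore occur after time $N$, and they have $\varepsilon_n=O(\beta^2\sigma^2)$.

We claim that each move from a sliding point satisfies
$$\Delta a=-\kappa_n\Delta b,\qquad0\le\kappa_n=O(\beta),\qquad0<\Delta b=\frac{\theta U^2}{2V}+O(\beta).\tag{3.6}$$
Inductively, the current point has $a\le0$ and $a=O(\beta)$. Let $G$ be the half-space $\{a\ge0\}$ under (S), and let $G=Q_n$ under (CQ). The current point lies on $\partial G$. Along this line $\Delta a=-\kappa_n\Delta b$, where $\kappa_n=0$ under (S) and $\kappa_n=\beta b/x_n^{(1)}$ under (CQ). By (3.4), the intersection $z'$ of $\partial G$ and $\partial E_n$ satisfies (3.6).

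The slope of the vector $z'$ is $O(t)$ and is at least that of the inward normal of $G$. The slope of $v_n$ is at least $\sigma/(2t)=t/(2\beta)$, and may be infinite. Hence $z'$ is a nonnegative combination of the two inward normals, so $z'=P_{G\cap E_n}x_0$. This proves the claim under (CQ).

Under (S), $z'-x_n$ is a positive multiple of $(0,1)$. All earlier displacements have nonnegative second coordinate, so $z'\in C_n$. Since $C_n\subset G$, the claim holds under (S) as well.

The displacements at sliding points are bounded away from zero, while $\varepsilon_n\to0$. Hence there is a first iterate
$$x_n=z^*=[a^*,b^*]\quad\text{with}\quad b^*>1+d^2/4.$$
Here $n>N$, $a^*=O(\beta)$ and $b^*=O(1)$. By (3.6), a move from $b\ge1/2$ has $\Delta b\ge\theta/20$. Consequently every earlier iterate $[a,b]$, including $y$ and the ray points, satisfies
$$b^*-b\ge3g,\qquad\text{where }g=d^2/15.\tag{3.7}$$

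*Step 4: nonexpansiveness before $z^*$.* We must check that
$$\Gamma(z,z'):=2\langle v(z)-v(z'),z-z'\rangle+\|v(z)-v(z')\|^2\le0.$$
For two ray points, $\Gamma=0$. For $y$ and a ray point, we have $\langle v(y)-\sigma f,f\rangle\le-\beta\sigma$ and $\|v(y)-\sigma f\|\le2\beta\sigma$. Thus $\Gamma\le\sigma^2(4\beta^2-2d\beta)<0$.

For two distinct sliding points, $\Delta a\,\Delta b\le0$, so
$$\Gamma\le\sigma^2(\Delta b)^2\bigl((1-d)^2-2+\beta^2\bigr)<0.$$
For a sliding point $z$, put $e=1-b\ge-d^2/4$. Then
$$\begin{aligned}
\Gamma(z,y)/\sigma^2&\le(1-U)^2-2d(1-U)-2Ve+O(\beta)\\
&=(1-d)^2e^2-d^2-2e(1+e)+O(\beta)\le-d^2/2+O(\beta)<0.
\end{aligned}$$
Replacing $y$ by a ray point $y-s\sigma f$ changes $\Gamma$ by $O(\beta\sigma^2)$ plus the term
$$2s\sigma\langle v(z)-\sigma f,f\rangle,\tag{3.8}$$
which is nonpositive because $\|v(z)\|\le\sigma$.

*Step 5: the last displacement and the fixed point.* Choose any $\xi\in[1-\beta,1)$ and set
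$$v(z^*)=(0,-2\xi gt),\qquad p=[1,b^*-g].$$
Every earlier iterate $z$ has $\|v(z)\|\le\sigma$ and $\langle v(z),z^*-z\rangle\ge-O(\sigma^2)$. By (3.7),
$$\Gamma(z^*,z)\le-12\xi g^2t^2+4\xi^2g^2t^2+O(t\sigma)\le(-4g^2+O(\beta))t^2<0.$$

Next, every prescribed point $z$ satisfies
$$2\langle p-z,v(z)\rangle>\|v(z)\|^2.\tag{3.9}$$
At a sliding point, the left side is at least $\sigma^2(2U+4gV)$, which suffices. At $y$ and at the ray points, it is at least $(2-O(\beta))\sigma^2$. At $z^*$,
$$2\langle p-z^*,v(z^*)\rangle=\|v(z^*)\|^2/\xi.\tag{3.10}$$

Inequality (3.9) says that $\|Tz-p\|<\|z-p\|$. There are finitely many prescribed points, so $T$ remains nonexpansive if we also set $T=p$ on a small ball about $p$. Extend $T$ to $H$ by Lemma 2.1. The convex set $F(T)$ has $p$ as an isolated point, and therefore equals $\{p\}$.

Finally, $|p|=1/2+O(\beta)<1$ and $\|x_n-Tx_n\|\ge gt$. The conclusion follows from (3.3). □

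**Corollary 3.3.** *Let $K=H$, $\dim H\ge2$, $x_0\ne0$ and $\theta_n=1$, and let the weights be regular. Under either rule, there are $c,C>0$ such that, for all large $N$,*
$$c\,\alpha_N^{1/6}\|x_0\|\le\sup_T\,\sup_{n\ge N}\|x_n-Tx_n\|\le C\alpha_N^{1/6}\|x_0\|.$$
*Here $T$ ranges over the nonexpansive mappings of $H$ that have a fixed point within distance $\|x_0\|$ of $x_0$.*

No such upper bound can be added to the theorem of [1] on families.

**Theorem 3.4.** *Let $K=H$, $\dim H\ge3$ and $x_0\ne0$. For every $N$, there are nonexpansive mappings $T_+,T_-$ of $H$, with a common fixed point within distance $\sqrt2\|x_0\|$ of $x_0$, such that (1.3) gives*
$$\|x_n-T_\pm x_n\|\ge\|x_0\|/10\quad\text{for some }n>N.$$

*Proof.* We may assume that $\|x_0\|=1$ and that $N$ is large. Use orthonormal coordinates centered at $x_0$, with the origin of $H$ at $(1,0,0)$. Put $\tau^2=\alpha_N$. At iterates $(s,0,0)$ with $s\le1/2$, prescribe the displacements
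$$v_\pm=(\tau^2,\pm\tau\sqrt{1-\tau^2},0).$$
The two half-spaces have the same $\varepsilon_n$. By symmetry the iterates remain on the first axis, and (3.4) shows that $s$ increases by $\frac12\max\{0,1-\varepsilon_n/\tau^2\}$.

The first move requires $\alpha_n<\tau^2$, so it occurs after time $N$. From then on, $\varepsilon_n/\tau^2\le s^2+(1-s)^2+O(\tau^2)$, and the increment is at least $s(1-s)-O(\tau^2)$.

Since $\varepsilon_n\to0$, there is a first iterate $x_n=(s^*,0,0)$ with $s^*>1/2$. Let $s^-$ be the preceding value of $s$. Considering $s^-\le1/3$ and $s^->1/3$ separately, we get $s^*-s^-\ge1/6$.

Let both mappings fix $p=(1,0,1)$. This preserves nonexpansiveness, since at the prescribed points
$$2\langle p-(s,0,0),v_\pm\rangle=2(1-s)\tau^2\ge\|v_\pm\|^2.$$
Extend each mapping by Lemma 2.1, and follow it by the projection onto the convex hull of its prescribed values. Both ranges then lie in $\{z:z^{(1)}-z^{(3)}\le s^-+\tau^2\}$. The distance from $x_n$ to this half-space is at least $(1/6-\tau^2)/\sqrt2\ge1/10$. □

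## 4. Applications

An operator $D:H\to H$ is *$\gamma$-inverse-strongly monotone* if
$$\langle Dx-Dy,x-y\rangle\ge\gamma\|Dx-Dy\|^2,\qquad\forall x,y\in H.$$
Equivalently, $T=I-2\gamma D$ is nonexpansive. With $K=H$ and $\theta_n=s_n/(2\gamma)$, scheme (1.2) uses the forward step
$$w_n=x_n-s_nDx_n\tag{4.1}$$
to find a point of $D^{-1}0=F(T)$. Under (S), this is the scheme of [1, Theorem 3.1] for the variational inequality alone.

Marino and Xu [14] handle strict pseudocontractions by inserting a correction term into the half-space. Here the half-space is left unchanged, and we determine the step sizes that it tolerates. Put
$$\chi=2/3\ \text{ under (S)},\qquad\chi=1/3\ \text{ under (CQ)}.$$

**Theorem 4.1.** *Let the weights be regular with constant $L$, and let $0<h\le1\le\rho$. There is $c=c(h,L,\rho)>0$ with the following property. Suppose that $D$ is $\gamma$-inverse-strongly monotone, that it has a zero within distance $\rho\|x_0\|$ of $x_0$, and that*
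$$2\gamma h\le s_n\le2\gamma(1+c\,\alpha_n^{\chi}),\qquad n\ge1.$$
*Then the sequence generated by (1.2) and (4.1) is well defined, satisfies (3.1), and converges strongly to $P_{D^{-1}0}x_0$.*

*Proof.* We may assume that $Dx_0\ne0$, $\|x_0\|=1$ and $c\le1$. Constants in $O(\cdot)$ now depend only on $h,L,\rho$. Regularity gives $\alpha_1\ge\alpha_2\ge1/(2L)$.

By Theorem 3.1, it suffices to show that all iterates are defined and certified. At a certified iterate, Lemma 2.4 gives
$$\delta_n\ge c_0\alpha_n-c\,\alpha_n^\chi\|v_n\|^2,\qquad c_0=1/(162\rho^2).\tag{4.2}$$

*Rule (S).* If $x_1,\dots,x_n$ are certified, then $\|v_n\|^2=O(\alpha_n^{1/3})$. This follows from (3.1) for $n\ge2$ and from $\|v_1\|\le2\rho$ for $n=1$. For small $c$, (4.2) gives $\delta_n>0$, and Lemma 2.4 completes the induction.

*Rule (CQ).* Individual $\delta_n$ may now be negative, so we control a weighted sum of them. The optimality conditions for projection onto two half-spaces give $\pi_i,\nu_i\ge0$ with
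$$x_{i+1}-x_0=\pi_i(x_i-x_0)+\nu_iv_i,\qquad q_{i+1}=\pi_iq_i+\nu_i(\psi_i-\delta_i).\tag{4.3}$$
Put $S_1=\lambda_1=0$ and
$$S_{i+1}=\pi_iS_i+\nu_i\delta_i,\qquad\lambda_{i+1}=\pi_i\lambda_i+\nu_i.$$
For fixed $n$, let $A_i=\pi_i\cdots\pi_{n-1}$, $A_n=1$ and $\mu_i=\nu_iA_{i+1}$. Then $q_n=\sum_{i<n}\mu_i\psi_i-S_n$. Thus $S_n\ge0$ implies that $x_n$ is certified, with total weight $\lambda_n$.

We prove by induction that
$$S_n\ge\kappa\,\alpha_n^{2/3}R_n,\tag{4.4}$$
where $\kappa\in(0,1]$ is chosen below. The case $n=1$ is trivial. Let $n\ge2$ and assume (4.4) at all earlier indices.

*Step 1: if $x_n$ is defined and $S_n\ge0$, then (4.4) holds.* The argument remains valid if $\delta_{n-1}$ is replaced by a larger number in the last projection and in (4.3). We may assume $R_n>0$.

First choose $j<n$ such that
$$r:=\|v_j\|=O(\alpha_n^{1/2}),\qquad\alpha_j=O(\alpha_n),\qquad\text{and either }j=1\text{ or }\alpha_j\ge8\alpha_n.\tag{4.5}$$
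If $\alpha_2<8\alpha_n$, take $j=1$. Otherwise let $k$ be the last index with $\alpha_k\ge8\alpha_n$. Then $2\le k<n$ and $\omega_k\le L\alpha_k\le L^2\alpha_{k+1}\le8L^2\alpha_n$. Applying (3.2) at time $k$ provides $j$.

Put $Z_l=\sum_{i=l}^{n-1}\mu_i\|v_i\|$. By (4.3), $|R_n-A_lR_l|\le Z_l$. Let $l$ be the largest index in $[j,n-1]$ with $Z_l>R_n/2$, and take $l=j$ if there is none. Then
$$R_n/2\le A_iR_i\le3R_n/2,\qquad l<i\le n.\tag{4.6}$$

We claim that $\Delta:=R_n-R_l$ is $O(\alpha_n^{1/3})$. Suppose that $\Delta>0$. Since $\sum_{k<i}\mu_k=A_i\lambda_i$, (2.4) and (4.6) give
$$R_n^2\ge\sum_{i=2}^nA_i\lambda_i(R_i^2-R_{i-1}^2)\ge\frac{R_n}2\sum_{i=l+1}^n\lambda_i(R_i-R_{i-1}).$$
The increments $R_i-R_{i-1}$ with $R_i\ge R_n-\Delta/2$ add up to at least $\Delta/2$. Hence one such index $i$ has $\lambda_i\le4R_n/\Delta$. Apply (2.5) at this index, with $\Lambda=4R_n/\Delta$, to obtain
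$$\frac{R_n\Delta}4\le R_i^2-R_j^2\le\frac{16r^2R_n^2}{\Delta^2}+12rR_n\sqrt{\frac{R_n}\Delta}.$$
For $\zeta=r\sqrt{R_n}/\Delta^{3/2}$, this says $1/4\le16\zeta^2+12\zeta$, so $\zeta\ge1/50$. Thus $\Delta^3\le2500r^2R_n=O(\alpha_n)$, as claimed.

Evaluating the second identity of (4.3) at $x_i$ and using (2.2), we get
$$\nu_i(\|v_i\|^2-\delta_i)=q_{i+1}(x_i)\le4R_{i+1}(R_{i+1}-R_i).$$
Multiply by $A_{i+1}$ and sum over $l\le i<n$. Since $\sum_{i=l}^{n-1}\mu_i\delta_i=S_n-A_lS_l\le S_n$, (4.6) gives
$$W:=\sum_{i=l}^{n-1}\mu_i\|v_i\|^2\le S_n+6R_n\Delta.$$

If $S_n>\alpha_n^{1/3}R_n$, then (4.4) already holds. Otherwise $W\le c_1\alpha_n^{1/3}R_n$, where $c_1\ge1$ depends only on $h,L,\rho$. Set $\kappa=c_0/(8c_1)$. By (4.2) and (4.5),
$$S_n\ge A_lS_l+c_0\alpha_n\sum_{i=l}^{n-1}\mu_i-O(c)\,\alpha_n^{2/3}R_n.\tag{4.7}$$

If $Z_l>R_n/2$, the Cauchy–Schwarz inequality gives $\sum_{i=l}^{n-1}\mu_i\ge R_n^2/(4W)$. The second term of (4.7) is then at least $2\kappa\alpha_n^{2/3}R_n$.

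If $Z_l\le R_n/2$, then $l=j$ and $A_jR_j\ge R_n/2$. Since $R_1=0$, we have $j\ne1$, and so $\alpha_j\ge8\alpha_n$. By the induction hypothesis, the first term of (4.7) is then at least $2\kappa\alpha_n^{2/3}R_n$.

In both cases (4.4) follows, provided that $c$ is small in terms of $h,L,\rho$.

*Step 2: $x_n$ is defined and $S_n\ge0$.* Put $i=n-1$. If $\delta_i\ge0$, then $p\in Q_i\cap E_i$, and both assertions are immediate.

Otherwise $v_i\ne0$. Replace $\delta_i$ by a parameter $\delta\in[\delta_i,0]$. The sets $Q_i\cap\{\psi_i\le\delta\}$ are homothetic with center $x_i$, and the one with $\delta=0$ contains $p$. They are therefore nonempty, and none contains $x_0$. The projection of $x_0$ onto them depends continuously on $\delta$.

The multipliers can also be chosen continuously. They are unique if $x_i-x_0$ and $v_i$ are linearly independent. Otherwise nonemptiness forces $x_i-x_0$ to be a nonnegative multiple of $v_i$, and we take $\pi_i=0$.

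Thus $S_n(\delta)$ is continuous, and $S_n(0)\ge0$. By Step 1, $S_n(\delta)$ is positive wherever it is nonnegative. It has no zero, so $S_n(\delta_i)>0$. This completes the induction. □

Both exponents are best possible.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $\dim H\ge2$ and $x_0\ne0$, and let $\{s_n\}\subset(0,\infty)$ be a convergent sequence such that*
$$s_n\ge2\gamma(1+C\alpha_n^\chi)\quad\text{for all large }n.$$
*Then there is a $\gamma$-inverse-strongly monotone $D:H\to H$, with a unique zero $p$ and $\|p-x_0\|\le\|x_0\|$, for which the scheme (1.2), (4.1) fails: either some $C_n$ is empty, or $\{x_n\}$ does not converge to $p$.*

*Proof.* Here $\theta=\lim\theta_n\ge1$. We may let $C$ depend on $\theta$, since for $\theta>1$ the hypothesis holds with every $C$. Use the construction of Theorem 3.2 with large $N$, and put $D=(I-T)/(2\gamma)$.

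The index $n$ at which $z^*$ is first reached does not depend on $\xi$. We may therefore choose $\xi$ with $1/\xi-1\le(\theta_n-1)/2$. By (3.4), (3.5) and (3.10),
$$(\theta_n-1)\|v(z^*)\|^2>2\alpha_n\quad\Longrightarrow\quad p\notin E_n.\tag{4.8}$$

*Rule (S).* By (3.3) and $\alpha_n\le\alpha_N$, the number $\|v(z^*)\|^2\ge g^2t^2$ is at least a constant times $\alpha_n^{1/3}$. For large $C$, (4.8) gives $p\notin E_n$. All later iterates lie in the closed set $E_n$, so they cannot converge to $p$.

*Rule (CQ).* Keep Steps 1–4 of that construction, where now $d=1/5$. Replace the choices in Step 5 by
$$v(z^*)=\frac{4\sigma}5\frac{z^*}{|z^*|}=\{\tfrac45+O(\beta),O(\beta)\},\qquad p=z^*+\frac{v(z^*)}{2\xi}=[\tfrac25+O(\beta),\,b^*+O(\beta)].$$
Then (3.10) still holds, and
$$\Gamma(z^*,y)/\sigma^2=\tfrac1{25}-\tfrac25d'+O(\beta)\le-\tfrac1{25}+O(\beta).$$
The ray points are handled by (3.8). For a sliding point $z=[a,b]$, we have $(1-b)^2\le b^*-b$. This is clear for $b\le1$ and follows from (3.7) for $b>1$. Hence
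$$\Gamma(z^*,z)/\sigma^2=\tfrac{16}{25}(1-b)^2-2V(b^*-b)+O(\beta)\le-3g+O(\beta)<0.$$

It remains to check (3.9). At $y$ and at the ray points, its left side is at least $(6/5-O(\beta))\sigma^2$. At a sliding point, the difference of its two sides, divided by $\sigma^2$, is
$$\tfrac45U(1-b)+2V(b^*-b)+O(\beta)\ge-\tfrac14d^2+\tfrac{1.98}{5}d^2-O(\beta)>0.$$
So $T$ extends as before, with $F(T)=\{p\}$.

Now $\|v(z^*)\|^2=16\sigma^2/25$ is at least a constant times $\alpha_n^{2/3}$. For large $C$, (4.8) again gives $p\notin E_n$. The vector $p-x_0$ is a positive multiple of the inward normal of $E_n$, so $\operatorname{dist}(x_0,E_n)>\|p-x_0\|$. By (2.2), every later iterate is at least $\operatorname{dist}(x_0,E_n)$ from $x_0$. This rules out convergence to $p$. □

*Remark 4.3.* In [1, Remark 3.3], dispensing with $Q_n$ is presented as an improvement on [8]. Theorems 4.1 and 4.2 show that it has a cost. Let $\dim H\ge2$, $x_0\ne0$, $\alpha_n=1/(n+1)$ and $s_n=2\gamma(1+c/\sqrt{n+1})$, with $c>0$ small. Rule (CQ) converges for every $\gamma$-inverse-strongly monotone operator that has a zero within distance $\|x_0\|$ of $x_0$. Rule (S) fails for one of these operators.

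*Remark 4.4.* The counterexamples do not require regular weights, but the matching upper bounds do. The counterexamples do use $x_0\ne0$, because $E_n$ depends on the position of the origin. We make no sharpness claim for $x_0=0$ or for weights that decay faster than $1/n$.
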